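\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\No}{\mathcal{N}}
\newcommand{\te}{\theta}
\newcommand{\la}{\lambda}

\title{\bf Split-Sample Score Tests based on the Empirical Fisher Information Matrix are Asymptotically Chi-Squared at Every Null Point of an Analytic Latent Variable Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\large Abstract}\\
In many latent variable models the null hypothesis contains points where the Fisher information matrix is singular and the nuisance parameters are not identified. We prove that Neyman's $C(\alpha)$ statistic keeps its chi-squared limit at all these points, if it is standardized by the empirical Fisher information matrix and the nuisance parameters are fitted by maximum likelihood on a separate subsample. This subsample may be a slowly vanishing fraction of the data. We assume independent and identically distributed observations, a compact parameter set, and densities that are analytic in the parameter with a local moment bound. When the two subsamples have comparable sizes, the approximation can be poor only near finitely many critical sample sizes, whose number is bounded independently of the true parameter. The scores may be simulated. If the complete data score has nonsingular covariance and bounded eighth moments, $n$ independent conditional draws for each of the $n$ individuals suffice at any singularity, and no smaller power of $n$ suffices in all models. For a submodel indexed by a box, a variant using exact likelihoods and subsamples of comparable sizes is calibrated by $\chi^2_1$ and detects all alternatives in the model at Hellinger distance a large multiple of $n^{-1/2}$. In general, no test with such power has asymptotically exact level uniformly over the null hypothesis.

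\section{Introduction}

The main reason for estimating the Fisher information matrix (FIM) is to calibrate tests and confidence regions. In latent variable models one usually computes the observed FIM by the formula of Louis \cite{louis}. Delattre and Kuhn \cite{dk} proposed to use instead the empirical FIM, which is the average outer product of the individual scores, and to obtain each score by stochastic approximation. They found neither estimate to be systematically more accurate. Their comparison was made at regular parameter values. Yet latent variable models are often singular precisely where one wants to test. A mixture with a superfluous component, or a factor model with a superfluous factor, has unidentified parameters and a singular FIM.

At such points the limit of the likelihood ratio depends on the local geometry of the model at the unknown true distribution \cite{dg,ls,drton,ehba}. Calibrated procedures exist for particular problems, such as the order of a univariate mixture \cite{lc} or variance components \cite{gbk}. Two general remedies are subsampling \cite{pr}, which estimates the unknown limit by repeated fits, and the split likelihood ratio test \cite{wrb}, which is always valid but conservative. The correction of the latter in \cite{tak} concerns regular models.

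Score tests are known to be more robust. For a hypothesis that fixes the whole parameter, they remain chi-squared under weak identification when the outer product of scores is used \cite{am}, and near certain singularities of the FIM \cite{eb}. With nuisance parameters the natural tool is the $C(\alpha)$ statistic of Neyman \cite{neyman}. Its recent extensions cover boundary points. They require either a root-$n$ consistent nuisance estimate and a nonsingular FIM \cite{dt}, or an invertible FIM and an efficient score that is stable when the nuisance estimate is plugged in \cite{se}. Its split-sample versions \cite{dml} assume that the remainder of a linearization at the true nuisance parameter is negligible. These results leave out singular nuisance parameters, for which the space spanned by the estimated nuisance scores remains random in the limit.

Our contribution is to show that, in analytic models, Neyman's theorem needs neither identifiability nor a rank condition once the sample is split and the empirical FIM is used. Theorem \ref{th:main} gives a finite sample bound on the error of the chi-squared approximation, at every point of a compact null set, for exact or simulated scores. Theorem \ref{th:nested} gives a test between nested models with the same calibration and with power at the parametric rate. It applies for instance to the number of components of a Poisson mixture and to the number of factors, even when the null model is itself overfitted. The observed FIM cannot replace the empirical one, so singular models do separate the two estimates compared in \cite{dk}.

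The mechanism is geometric. The chord joining the fitted density to the true one is almost tangent to the model at the \emph{fitted} point, so that projecting out the nuisance scores removes the estimation error. For a fixed point of an analytic set, this property of chords goes back to Whitney \cite{whitney}. We prove a quantitative form for families of densities, which is uniform in the true density outside a bounded number of scales. The proof divides by a monomial after resolution of singularities, as Watanabe \cite{watanabe} does for a fixed true distribution, and then uses a curve length argument in the manner of Kurdyka \cite{kurdyka}. The idea of learning a direction on one subsample and testing it on the other is taken from \cite{wrb,kr}.

Section 2 introduces the models, the statistic and three geometric lemmas. Section 3 describes the tests and establishes their properties. Section 4 shows by examples which features of the results cannot be improved, and Section 5 concludes. The lemmas are proved in the Appendix.

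\section{Analytic models and the empirical Fisher information matrix}

\subsection{The models}

Let $(g_\te)_{\te\in U}$ be positive probability densities with respect to a measure $\mu$, where $U\subset\R^p$ is open. We write $P_\te$ for the law, $\|\cdot\|_{r,\te}$ for the norm of $L^r(P_\te)$, $s_\te=\partial_\te\log g_\te$ for the score, $I(\te)=\E_\te[s_\te s_\te^\top]$ for the FIM and $h(\te,\te')=\|\sqrt{g_\te}-\sqrt{g_{\te'}}\|_{L^2(\mu)}$ for the Hellinger distance. Our only assumption on the densities is the following.

\begin{itemize}
\item[\bf(A)] Every $\te_0\in U$ has a complex neighbourhood $V$, with $V\cap\R^p\subset U$, to which $\te\mapsto g_\te(y)$ extends holomorphically for almost every $y$, and
\[
\sup_{\te\in V}\frac{|g_\te|}{g_{\te_0}}+\sup_{\te\in V\cap\R^p}\frac{g_{\te_0}}{g_\te}\ \in\ L^{16}(P_{\te_0}).
\]
\end{itemize}
If $\varphi$ is an analytic map into $U$, the family $(g_{\varphi(\la)})$ inherits (A). In a latent variable model, $g_\te$ is the marginal density of $Y$ under a complete data density $f_\te(y,z)$.

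\begin{proposition}
Assumption (A) holds in each of the following cases.
\begin{itemize}
\item[(i)] The complete data follow a curved exponential family, whose natural parameter is analytic in $\te$ and lies in the interior of the natural parameter space.
\item[(ii)] The density $g_\te$ is a finite mixture from an exponential family whose natural parameter space is the whole Euclidean space. The natural parameters and the weights are analytic in $\te$, and the weights may vanish.
\end{itemize}
\end{proposition}

\begin{proof}
Let $S$ be the sufficient statistic. In case (i), $g_\te/g_{\te_0}=\E_{\te_0}[f_\te/f_{\te_0}\mid Y]$. For real $\te$, Jensen's inequality gives $g_{\te_0}/g_\te\le\E_{\te_0}[f_{\te_0}/f_\te\mid Y]$. Given $\epsilon>0$, both complete data ratios are holomorphic and bounded in modulus by $Ce^{\epsilon|S|}$ on a small enough $V$. This bound is in $L^{16}$ for small $\epsilon$, and so is its conditional expectation. In case (ii), both ratios in (A) are locally bounded by $Ce^{C|S|}$, which has moments of all orders.
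\end{proof}

Case (i) puts no condition on the way the latent variables are hidden. It contains Gaussian factor models and linear mixed models with positive residual variances, and mixtures of regular exponential families with positive weights. It also contains the pharmacokinetic model of \cite{dk} with three nondegenerate random effects. Case (ii) contains Poisson mixtures and Gaussian location mixtures.

\subsection{The statistic}

For vectors $\Delta_1,\dots,\Delta_n$ with mean $\bar\Delta$, put
\begin{equation}\label{eq:S}
I_{n,sco}=\frac1n\sum_{i=1}^n\Delta_i\Delta_i^\top,\qquad
\Sc(\Delta)=n\,\bar\Delta^\top I_{n,sco}^{+}\,\bar\Delta=\sup_v\frac{(\sum_i v^\top\Delta_i)^2}{\sum_i(v^\top\Delta_i)^2},
\end{equation}
where $+$ denotes the Moore--Penrose inverse and $0/0=0$. When the $\Delta_i$ are scores, $I_{n,sco}$ is the empirical FIM. Split $\Delta_i$ into a tested block $\Delta_i^\psi\in\R^q$ and a nuisance block $\Delta_i^\la$. The outer product form of the $C(\alpha)$ statistic \cite{neyman,dm} is
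\begin{equation}\label{eq:T}
T_n=\Sc(\Delta)-\Sc(\Delta^\la).
\end{equation}
If $J=I_{n,sco}$ is invertible, block inversion gives $T_n=|W|^2$ with
\begin{equation}\label{eq:W}
W=(J_{\psi\psi}-J_{\psi\la}J_{\la\la}^{-1}J_{\la\psi})^{-1/2}\,\sqrt n\,(\bar\Delta^\psi-J_{\psi\la}J_{\la\la}^{-1}\bar\Delta^\la).
\end{equation}

\subsection{Geometric properties}

In the next three lemmas (A) holds and $\Theta\subset U$ is compact. The positive constants $\delta,C,N,a'$ depend only on the model and on $\Theta$. The first lemma says in particular that standardized scores have bounded moments, however small the eigenvalues of the FIM are.

\begin{lemma}\label{lem:mom}
Let $\te,\tau\in\Theta$ satisfy $h(\te,\tau)\le\delta$. Then:
\begin{itemize}
\item[(i)] $\|g_\tau/g_\te-1\|_{8,\te}\le Ch(\te,\tau)$;
\item[(ii)] every linear combination $F$ of $g_\tau/g_\te-1$ and of the coordinates of $s_\te$ satisfies $\|F\|_{8,\te}\le C\|F\|_{2,\te}$.
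\end{itemize}
\end{lemma}

The second lemma controls maximum likelihood without a logarithmic factor. For mixtures and a fixed true distribution, the underlying local entropy bound is due to Gassiat and van Handel \cite{gvh}.

\begin{lemma}\label{lem:mle}
Let $\mathbb P_m$ be the empirical measure of an $m$-sample from $P_\tau$, $\tau\in\Theta$, and let $\tilde\tau$ maximize its likelihood over $\Theta$. Then:
\begin{itemize}
\item[(i)] $\E\,h(\tilde\tau,\tau)\le C/\sqrt m$;
\item[(ii)] $\E\sup|(\mathbb P_m-P_\tau)(v^\top s_\te)|\le C/\sqrt m$, the supremum being over $\te\in\Theta$ and $v\in\R^p$ such that $h(\te,\tau)\le\delta$ and $\|v^\top s_\te\|_{2,\te}\le1$.
\end{itemize}
\end{lemma}

The third lemma is the central one. It takes the place of the usual Taylor expansion. The vector $u$ is in general different from $\te^*-\te$, which need not even be small.

\begin{lemma}\label{lem:chord}
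There is $a'\in(0,1]$ with the following property. For every $\te^*\in\Theta$ there are scales $r_1=1$ and $r_2,\dots,r_N\in(0,1]$ such that, with
\[
\omega(r)=\sum_{k=1}^N\min(r/r_k,\ r_k/r)^{a'},
\]
every $\te\in\Theta$ with $0<r=h(\te,\te^*)\le\delta$ admits $u\in\R^p$ satisfying
\[
\|g_{\te^*}/g_\te-1-u^\top s_\te\|_{2,\te}\le C\,r\,\omega(r),\qquad |u|\le C\,\omega(r).
\]
\end{lemma}

We will use the elementary inequality
\begin{equation}\label{eq:slow}
\omega(xr)\le\max(x,1/x)\,\omega(r),\qquad x,r>0 .
\end{equation}

\section{Testing composite hypotheses in latent variable models}

\subsection{Exact and simulated scores}

We allow $s_\te(Y)$ to be replaced by a random vector $\Delta$, drawn given $Y$ from a law that depends on $\te$ and $n$. We require the following, for a constant $c_0$ independent of $\te$ and $n$.

\begin{itemize}
\item[\bf(S)] When $Y\sim P_\te$, we have $\E[\Delta\mid Y]=s_\te(Y)$, the matrix $\E[\Delta\Delta^\top]$ is invertible, and
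\[
\|v^\top(\Delta-s_\te)\|_{8}\le c_0\min\big(|v|/\sqrt n,\ \|v^\top\Delta\|_2\big)\quad\text{for all }v .
\]
\end{itemize}

The main example is the stochastic approximation of \cite{dk}, run at a fixed $\te$ with step sizes $1/k$:
\begin{equation}\label{eq:sa}
\Delta^{(k)}=(1-1/k)\,\Delta^{(k-1)}+(1/k)\,\partial_\te\log f_\te(Y,Z^k),\qquad k=1,\dots,K.
\end{equation}
Here the $Z^k$ are independent draws from the conditional law of $Z$ given $Y$ under $\te$.

\begin{proposition}\label{prop:S}
Condition (S) holds in each of the following cases.
\begin{itemize}
\item[(i)] $\Delta=\Delta^{(K)}$ with $K\ge n$. We assume here that Fisher's identity $\E_\te[\partial_\te\log f_\te\mid Y]=s_\te$ holds, and that the complete data score has bounded eighth moments and covariance $I_c(\te)\succeq c\,\Id$ with $c>0$, uniformly over the values of $\te$ considered.
\item[(ii)] $\Delta=s_\te(Y)+\sigma\xi$, with $\xi$ an independent standard Gaussian vector and $0<\sigma\le n^{-1/2}$.
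\item[(iii)] $\Delta=s_\te(Y)$, at any $\te$ where $I(\te)$ is invertible.
\end{itemize}
\end{proposition}

\begin{proof}
In case (i), $\Delta-s_\te$ is a mean of $K$ terms that are independent and centred given $Y$. The Marcinkiewicz--Zygmund inequality gives $\|v^\top(\Delta-s_\te)\|_8\le C|v|/\sqrt K$. Moreover $\E[\Delta\Delta^\top]=(1-1/K)I(\te)+I_c(\te)/K\succeq(c/K)\Id$. Case (ii) is the same with $\sigma$ in place of $K^{-1/2}$, and case (iii) is immediate.
\end{proof}

The nonsingularity in (i) concerns the complete data only. The simulation noise thus makes the covariance invertible, and no rank has to be estimated.

\subsection{Testing a subvector}

\subsubsection{Description of the procedure}

Write $\te=(\psi,\la)$ with $\psi\in\R^q$, $q\ge1$. The null hypothesis is $\te\in\{\psi_0\}\times\Lambda$, a compact subset of $U$. We abbreviate $(\psi_0,\la)$ to $\la$ in $g$, $P$ and $h$, and we write $s_\la$ for the nuisance score. The data are independent with a common law. They are split into a pilot sample of size $m$ and a main sample $Y_1,\dots,Y_n$.

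\begin{itemize}
\item \textbf{Estimation step:} compute an estimate $\tilde\la\in\Lambda$ from the pilot sample.
\item \textbf{Score step:} independently for $1\le i\le n$, compute from $Y_i$ a vector $\Delta_i$ satisfying (S) at $\te=(\psi_0,\tilde\la)$.
\item \textbf{Decision step:} reject if the statistic $T_n$ in \eqref{eq:T} exceeds the quantile $\chi^2_{q,1-\alpha}$.
\end{itemize}

\subsubsection{Theoretical properties}

For data with law $P_{\la^*}$, let
\[
D_n(\la^*)=\sup_{t}\big|P(T_n\le t)-P(\chi^2_q\le t)\big| .
\]

\begin{theorem}\label{th:main}
Assume (A) and (S). There are constants $C,a>0$ and an integer $N$, depending only on the model, the null set and $c_0$, with the following property. To every $\la^*\in\Lambda$ correspond numbers $n_1=1$ and $n_2,\dots,n_N\in[1,\infty)$ such that, for all $n\ge1$ and every pilot estimate $\tilde\la$,
\begin{equation}\label{eq:main}
D_n(\la^*)\le C\big(1+\sqrt n\,\E\,h(\tilde\la,\la^*)\big)\,\varepsilon_n(\la^*),
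\qquad
\varepsilon_n(\la^*)=\sum_{k=1}^N\min\Big(\frac n{n_k},\frac{n_k}n\Big)^{a}.
\end{equation}
If $\tilde\la$ maximizes the pilot likelihood over $\Lambda$, then $D_n(\la^*)\le C(1+\sqrt{n/m})\,\varepsilon_n(\la^*)$.
\end{theorem}

We call the $n_k$ the critical sample sizes of $\la^*$. For example, if $P_{\la^*}$ lies at a small distance $r$ from a self-intersection of the null model, one expects a critical size of order $r^{-2}$, at which the data begin to tell the branches apart.

\begin{proof}
Condition on $\tilde\la=\la$. Under $P_\la$ the vector $\Delta$ is centred and has an invertible covariance. By (S), Lemma \ref{lem:mom}(ii) and the inequality $\|v^\top s_\te\|_2\le\|v^\top\Delta\|_2$, there is a constant $\kappa$ such that, under $P_\la$,
\begin{equation}\label{eq:cond}
\|v^\top\Delta\|_8\le\kappa\|v^\top\Delta\|_2,\qquad \|u^\top(\Delta^\la-s_\la)\|_2\le\kappa|u|/\sqrt n\qquad\text{for all }u,v.
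\end{equation}
No other property of $\Delta$ is used below.

Let $\omega$ be given by Lemma \ref{lem:chord}, applied to the null family at $\la^*$. Put
\[
r=h(\la,\la^*),\qquad x=r\sqrt n,\qquad \omega_n=\omega(n^{-1/2}).
\]
Since $r_1=1$, we have $n^{-1/2}\le\omega_n\le N$. We show that the conditional Kolmogorov distance is at most
\begin{equation}\label{eq:goal}
C(1+x)\,\omega_n^{1/4}.
\end{equation}
Averaging over the pilot then gives \eqref{eq:main}, with $n_k=r_k^{-2}$ and $a=a'/8$. Lemma \ref{lem:mle}(i) gives the last assertion. As $x\omega_n^{1/4}\ge r$, we may assume that $r$ is smaller than any fixed positive constant.

\emph{Step 1: standardization.} Apply the Gram--Schmidt process under $P_\la$ to the coordinates of $\Delta$, starting with the nuisance block. This gives a vector $X=(X^\psi,X^\la)$ with identity covariance, where $X^\la$ is an invertible linear image of $\Delta^\la$ and $X^\psi$ is uncorrelated with $\Delta^\la$. Replacing $\Delta$ by $X$ leaves $T_n$ unchanged, and $\E_\la|X|^8\le C$ by \eqref{eq:cond}.

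Write $\E_*$ for the expectation under $\la^*$. The law of $(Y,X)$ under $\la^*$ has density $L=g_{\la^*}(Y)/g_\la(Y)$ with respect to its law under $\la$. By Lemma \ref{lem:mom}(i), $\|L-1\|_{2,\la}\le Cr$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:transfer}
\E_*|X|^4\le C,\qquad \|\E_*XX^\top-\Id\|\le Cr,\qquad |\E_*X|\le Cr .
\end{equation}
Hence, with $J=n^{-1}\sum_iX_iX_i^\top$,
\begin{equation}\label{eq:J}
\E_*\|J-\Id\|^2\le C(1+x^2)/n,\qquad n\,\E_*|\bar X|^2\le C(1+x^2).
\end{equation}

\emph{Step 2: the bias.} Let $b=\sqrt n\,|\E_*X^\psi|$. For every vector $u$,
\[
\E_*X^\psi=\E_\la\big[X^\psi\,(L-1-u^\top\Delta^\la)\big].
\]
The coordinates of $X^\psi$ are orthonormal under $P_\la$, so \eqref{eq:cond} gives
\[
b\le\sqrt n\,\|L-1-u^\top s_\la\|_{2,\la}+\kappa|u| .
\]
The choice $u=0$ yields $b\le Cx$. For $r>0$, the vector of Lemma \ref{lem:chord} and \eqref{eq:slow} yield $b\le C(1+x)\max(x,1/x)\,\omega_n$. Thus $b\le Cx^2\omega_n$ if $x\ge1$, and $b\le C\min(x,\omega_n/x)\le C\omega_n^{1/2}$ if $x\le1$. In all cases
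\begin{equation}\label{eq:bias}
b\le C(1+x^2)\,\omega_n^{1/2}.
\end{equation}

\emph{Step 3: Gaussian approximation.} Let $\Xi=\sqrt n(\bar X^\psi-\E_*X^\psi)$. On the event $\|J-\Id\|\le1/2$, formula \eqref{eq:W} applied to $X$ gives
\[
\big|\sqrt{T_n}-|\Xi|\big|\le b+C\|J-\Id\|\sqrt n\,|\bar X| .
\]
By \eqref{eq:J}, the complementary event has probability at most $C(1+x)/\sqrt n$. From \eqref{eq:J} and \eqref{eq:bias} we obtain
\[
\eta^2:=\E_*\min\Big(1,\big|\sqrt{T_n}-|\Xi|\big|\Big)\le b+C(1+x^2)/\sqrt n\le C(1+x^2)\,\omega_n^{1/2}.
\]
For a standardized sum of $n$ independent copies of a vector in $\R^q$, the Gaussian approximation error over convex sets is at most $C_qn^{-1/2}$ times the standardized third absolute moment \cite{bentkus}. By \eqref{eq:transfer}, the covariance of $\Xi$ is $\Id+O(r)$, and the corresponding Gaussian law is within $Cr$ of $\No(0,\Id)$ in total variation. So the law of $|\Xi|$ is within $C(1+x)/\sqrt n$ of that of $\sqrt{\chi^2_q}$ in Kolmogorov distance.

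The latter law has a bounded density. By Markov's inequality, $|\sqrt{T_n}-|\Xi||$ exceeds $\eta$ with probability at most $\eta$. Replacing $|\Xi|$ by $\sqrt{T_n}$ therefore adds at most $C\eta$ to the distance, which proves \eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor}
Assume (A) and (S), and let $\tilde\la$ maximize the pilot likelihood over $\Lambda$.
\begin{itemize}
\item[(i)] If $m\ge n/\log n$, then $T_n$ converges in distribution to $\chi^2_q$ at every $\la^*\in\Lambda$, at a polynomial rate.
\item[(ii)] If $m\ge cn$ for some $c>0$, then
\[
\sup_{\la^*\in\Lambda}\ \sum_{j=0}^\infty\ \max_{2^j\le n<2^{j+1}}D_n(\la^*)<\infty .
\]
Moreover, for $\eta\in(0,1)$, at most $C\log(2/\eta)$ terms of the series exceed $\eta$, with $C$ independent of $\la^*$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), note that $\varepsilon_n(\la^*)\le n^{-a}\sum_kn_k^a$. For (ii), the $j$th term is at most $C\sum_k2^{-a|j-\log_2n_k|}$.
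\end{proof}

\begin{remark}
Inverting the test over a compact parameter set gives, under the conditions of (i), a confidence region for $\psi$ whose coverage tends to $1-\alpha$ at every parameter value. Neither $\psi$ nor $\la$ has to be identifiable.
\end{remark}

\subsection{Testing between general nested models}

\subsubsection{Description of the procedure}

The preceding test may lack power when the score of $\psi$ vanishes or lies in the span of the nuisance scores. This is the case for the loadings of an additional factor. We therefore let the pilot sample choose the tested direction.

Let $\Theta\subset U$ be compact. Let $\varphi:\R^l\to U$ be analytic, with $\la\mapsto g_{\varphi(\la)}$ of period $2\pi$ in each coordinate and $\varphi(\Lambda)\subset\Theta$ for $\Lambda=[0,2\pi]^l$. The null model is $\{g_{\varphi(\la)}:\la\in\Lambda\}$. Any submodel indexed analytically by a closed box takes this form, on writing each coordinate as an affine function of $\sin\la_j$. Periodicity ensures that a maximizer of the null likelihood is a stationary point. It turns the boundary of the box into singular points, which our results allow.

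\begin{itemize}
\item \textbf{Estimation step:} on the pilot sample, compute maximum likelihood estimates $\tilde\te=\varphi(\tilde\la)$ in the null model and $\tilde\tau$ in $\Theta$. If $h(\tilde\te,\tilde\tau)>n^{-1/4}$, reject and stop.
\item \textbf{Score step:} put $e=g_{\tilde\tau}/g_{\tilde\te}-1$ and $s_\la=\partial_\la\log g_{\varphi(\la)}$. Set $\Delta_i=(e(Y_i),s_{\tilde\la}(Y_i))+\sigma\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors and $\sigma\in(0,n^{-1/2}]$ is as small as desired.
\item \textbf{Decision step:} with the first coordinate as tested block, reject if $T_n>\chi^2_{1,1-\alpha}$.
\end{itemize}

The function $e$ is the score at $t=0$ of the mixture $(1-t)g_{\tilde\te}+tg_{\tilde\tau}$.

\subsubsection{Theoretical properties}

\begin{theorem}\label{th:nested}
Assume (A), let the null model be as above, and fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] For all $n,m\ge1$ and all $\la^*\in\Lambda$,
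\[
\big|P_{\varphi(\la^*)}(\text{reject})-\alpha\big|\le C\big(1+\sqrt{n/m}\big)\,\varepsilon_n(\la^*),
\]
where $\varepsilon_n$ has the form given in \eqref{eq:main}, and $C,a,N$ depend only on the two models.
\item[(ii)] For all $c,\epsilon>0$ there is $A<\infty$ such that, whenever $m\ge cn$ and $\te^*\in\Theta$,
\[
\inf_{\la\in\Lambda}h(\te^*,\varphi(\la))\ge A/\sqrt n\quad\Longrightarrow\quad P_{\te^*}(\text{reject})\ge1-\epsilon .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:mle}(i) for both models, the event $h(\tilde\te,\tilde\tau)>\min(\delta,n^{-1/4})$ has probability at most $Cn^{1/4}/\sqrt m$. This is at most $C\sqrt{n/m}\,\varepsilon_n(\la^*)$, since $n_1=1$ and $a\le1/8$. Outside this event, $\Delta$ is centred under $P_{\tilde\te}$, has an invertible covariance, and satisfies \eqref{eq:cond} by Lemma \ref{lem:mom}(ii). The bound \eqref{eq:goal} therefore holds conditionally on the pilot sample. We average it using Lemma \ref{lem:mle}(i).

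(ii) Since $h\le\sqrt2$, we have $n\ge A^2/2$, so $n$ is large when $A$ is. By Lemma \ref{lem:mle} with $\tau=\te^*$, there is $M$, independent of $\te^*$ and $A$, such that the following holds with probability at least $1-\epsilon$: both $h(\tilde\tau,\te^*)$ and the supremum in Lemma \ref{lem:mle}(ii) are at most $M/\sqrt n$. Condition on such a pilot sample.

If $h(\tilde\te,\tilde\tau)>n^{-1/4}$, the test rejects. Otherwise $r=h(\tilde\te,\te^*)\le n^{-1/4}+M/\sqrt n$ is small for large $A$. Step 1 of the proof of Theorem \ref{th:main} then applies with $L=g_{\te^*}/g_{\tilde\te}$, because it relies only on Lemma \ref{lem:mom}. In particular \eqref{eq:transfer} and \eqref{eq:J} hold.

We first bound $\Sc(\Delta^\la)$. For a unit vector $z$, the conditional mean of $z^\top X^\la$ given $Y$ is a linear combination of the coordinates of $s_{\tilde\la}$, with norm at most $1$ in $L^2(P_{\tilde\te})$. Its mean over the pilot sample is zero, since $\tilde\la$ is a stationary point. Hence $|\E_*X^\la|\le M/\sqrt n$ and $n\,\E_*|\bar X^\la|^2\le C+M^2$. For large $A$, \eqref{eq:J} gives $J\succeq\Id/2$ with probability at least $1-\epsilon$. With probability at least $1-2\epsilon$, therefore,
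\[
\Sc(\Delta^\la)\le2(C+M^2)/\epsilon .
\]

We next bound $\Sc(\Delta)$ from below. Let $\rho=\|e\|_{2,\tilde\te}$, so that $\rho\ge h(\tilde\te,\tilde\tau)\ge(A-M)/\sqrt n$. By Lemma \ref{lem:mom} and the Cauchy--Schwarz inequality, the second moments of $e$ under $\tilde\tau$ and under $\te^*$ are at most $C\rho^2$. Moreover $\E_{\tilde\tau}e=\rho^2$, and
\[
|\E_*e-\E_{\tilde\tau}e|\le\|e\|_{2,\tilde\tau}\,\|g_{\te^*}/g_{\tilde\tau}-1\|_{2,\tilde\tau}\le C\rho M/\sqrt n .
\]
For large $A$, the first coordinate $\Delta^\psi$ thus has mean at least $\rho^2/2$ and second moment at most $C\rho^2$. By the Chebyshev and Markov inequalities, with probability at least $1-2\epsilon$ we have $\bar\Delta^\psi\ge\rho^2/4$ and $n^{-1}\sum_i(\Delta_i^\psi)^2\le C\rho^2/\epsilon$. Taking the first basis vector in \eqref{eq:S} gives $\Sc(\Delta)\ge\epsilon n\rho^2/C$.

Altogether, with probability at least $1-5\epsilon$, either the test rejects at the first step or
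\[
T_n\ge\epsilon(A-M)^2/C-2(C+M^2)/\epsilon .
\]
The right side exceeds $\chi^2_{1,1-\alpha}$ for large $A$. It remains to replace $\epsilon$ by $\epsilon/5$.
\end{proof}

\begin{remark}
For $m$ of order $n$ the rate in (ii) is the best possible, since $O(n)$ observations cannot distinguish two laws at Hellinger distance $o(n^{-1/2})$. The theorem applies to $k$ against $k'>k$ components in Poisson mixtures and multivariate Gaussian location mixtures, with natural parameters in a box and weights written as products of squared sines and cosines. It also applies to $k$ against $k'$ Gaussian factors, with parameters in a box on which the residual variances are positive. In both cases the true order may be smaller than $k$.
\end{remark}

\section{Examples showing the limits of the results}

\subsection{The number of simulations and the choice of the estimate}

For an integer $j\ge2$, let the complete data be
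\begin{equation}\label{eq:ex}
(Y^{(1)},Y^{(2)},Z)\sim\No\big((\psi+\la^j,\ \la^j,\ \la),\ \Id\big),
\end{equation}
with $Z$ latent. We test $\psi=0$ with $\Lambda=[-1,1]$, and the true value is $\la^*=0$. We take $m=n$ and the maximum likelihood pilot. Assumption (A) and the complete data conditions of Proposition \ref{prop:S}(i) hold. Let $\zeta\sim\No(0,1/(2n))$ be the pilot mean of $(Y^{(1)}+Y^{(2)})/2$.

\begin{proposition}
Consider model \eqref{eq:ex}.
\begin{itemize}
\item[(i)] Let $0\le c<1$, and let $j$ be odd with $1-1/j>c$. If \eqref{eq:sa} is run with $K=\lfloor n^c\rfloor$, then $T_n$ converges in distribution to $\frac32\chi^2_1$.
\item[(ii)] Let $j=2$. Use exact scores, and replace $J$ by the observed FIM in the expression for $T_n$ obtained by squaring \eqref{eq:W}. Then the statistic is negative with a probability that has a positive limit.
\end{itemize}
\end{proposition}

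\begin{proof}
Let $R_i^{(1)},R_i^{(2)}$ be the residuals $Y_i^{(1)}-\tilde\la^j$ and $Y_i^{(2)}-\tilde\la^j$.

(i) With probability tending to one, $\tilde\la^j=\zeta$. We have $\Delta_i^\psi=R_i^{(1)}$ and
\[
\sqrt K\Delta_i^\la=\xi_i+j\sqrt K\,\tilde\la^{j-1}\big(R_i^{(1)}+R_i^{(2)}\big),
\]
where the $\xi_i$ are standard Gaussian and independent of the data. By the choice of $j$, $\sqrt K\tilde\la^{j-1}\to0$ in probability. Rescaling $\Delta^\la$ by $\sqrt K$ does not change $T_n$. After rescaling, $J\to\Id$ in probability and $\sqrt n\bar\Delta$ is tight. Hence $T_n=n(\bar Y^{(1)}-\zeta)^2+o_P(1)$, and $\bar Y^{(1)}-\zeta\sim\No(0,3/(2n))$.

(ii) On the event $0<\zeta<1$ we have $\tilde\la^2=\zeta$. With $R=\bar R^{(1)}+\bar R^{(2)}$, the observed FIM is
\[
\begin{pmatrix}1&2\tilde\la\\2\tilde\la&8\zeta-2R\end{pmatrix}.
\]
The denominator of the statistic is $1-4\zeta/(8\zeta-2R)$. It is negative exactly when $2\zeta<R<4\zeta$, and the numerator is almost surely positive. When $\zeta\le0$ the denominator is $1$. The vector $\sqrt n(\zeta,\bar Y^{(1)}+\bar Y^{(2)}-2\zeta)$ has a fixed nondegenerate Gaussian law, which gives the claim.
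\end{proof}

\subsection{Critical sample sizes, splitting and analyticity}

Corollary \ref{cor}(ii) cannot be strengthened to uniform convergence, and no other test with the power of Theorem \ref{th:nested}(ii) achieves this in general. The reason is the classical analyticity of Gaussian power functions \cite{lehmann}.

\begin{proposition}\label{prop:imp}
Let $Y\sim\No(\te,1)$ with $\Theta=[-1,1]$ and null model $\te=\sin^2\la$. Let $\phi_n$ be possibly randomized tests based on $n$ observations, with $\sup_{0\le\te\le1}|\E_\te\phi_n-\alpha|\to0$. Then $\E_{-A/\sqrt n}\,\phi_n\to\alpha$ for every $A>0$.
\end{proposition}

\begin{proof}
The power at $t/\sqrt n$ is $\E_0[\phi_n\exp(t\sqrt n\,\bar Y-t^2/2)]$. This is an entire function of $t$, bounded in modulus by $\exp((\mathrm{Im}\,t)^2/2)$. It tends to $\alpha$ for all $t\ge0$, hence for all $t$ by Vitali's theorem.
\end{proof}

\begin{remark}
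Splitting is needed. Take the nodal cubic $c(\la)=(\la^2-1,\la^3-\la)$ of \cite{drton}, with unit normal $\mathbf n(\la)$, and let $Y\sim\No(c(\la)+\psi\,\mathbf n(\la),\Id)$ with $\Lambda=[-2,2]$. Test $\psi=0$ with exact scores, fitting $\la$ on the main sample. Then $T_n$ is, up to $o_P(1)$, $n$ times the squared distance from $\bar Y$ to the curve. At $\la^*=1$ two branches cross at a right angle, so the limit is the minimum of two independent $\chi^2_1$ variables.
\end{remark}

\begin{remark}
Analyticity cannot be replaced by infinite differentiability in Theorem \ref{th:main}. Let $c(\la)=e^{-t}(\cos t,\sin t)$ with $t=\la^{-2}$, and $c(0)=0$. Let $Y\sim\No(c(\la)+(\psi,0),\Id)$, with $\psi_0=0$ and $\la^*=0$. Use exact scores and a deterministic pilot with $t\equiv3\pi/4$ modulo $\pi$ and $1\le\sqrt n\,e^{-t}\le e^\pi$. Its Hellinger error is $O(n^{-1/2})$, and $c'(\la)$ is parallel to the second axis. Hence $T_n=n(\bar Y^{(1)}-e^{-t}\cos t)^2+o_P(1)$, where the leading term has noncentrality at least $1/2$ for all $n$.
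\end{remark}

\section{Conclusion and discussion}

Under (A), a split-sample score statistic standardized by the empirical FIM has a chi-squared limit at every point of a compact null set. The user does not need to know the singularities of the model, since their resolution appears only in the proofs. When the complete data model is regular, the stochastic approximation of \cite{dk} supplies the scores, with a number of draws that does not depend on the amount of missing information.

The results have limitations. The constants $C$, $a$ and $N$ are not explicit, and we have not studied the tests numerically. Near a critical sample size the rejection probability may exceed $\alpha$, which never happens with the conservative test of \cite{wrb}. Proposition \ref{prop:S}(i) uses independent conditional draws rather than a Markov chain. Finally, (A) can fail for nonlinear mixed models at a zero variance component, and for mixtures with unknown scales at a zero weight.

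\section{Appendix}

We use two results of real analytic geometry.

\begin{itemize}
\item[\bf(R)] \emph{Resolution of singularities} (Hironaka; see \cite[Corollary 4.9]{bm}). Let $D$ be a nonzero real analytic function on a connected open set $O\subset\R^k$. There is a proper surjective analytic map $\pi$ from a $k$-dimensional analytic manifold onto $O$ such that, in suitable coordinates centred at any point, $D\circ\pi$ is a monomial times a nonvanishing analytic function.
\item[\bf(O)] \emph{Globally subanalytic sets} \cite{ddm}. Call a set or a function definable if it is given by a first order formula involving polynomials and restrictions of analytic functions to compact cubes. Then:
\begin{itemize}
\item[(a)] a definable family of nonempty sets has a definable selection;
\item[(b)] for a definable family of functions on $(0,1]$, there is $N$ such that each function is $C^1$, and constant or strictly monotone, on each open interval of a partition by at most $N$ points;
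\item[(c)] a definable function $R:(0,1]\to\R$ satisfies $|R(\epsilon)|\le\epsilon^{-k}$ for some $k$ and all small $\epsilon$.
\end{itemize}
\end{itemize}
Below, $Q$ is the cube $[-1,1]^k$ of the appropriate dimension.

\subsection{A normal form}

\begin{lemma}\label{lem:nf}
Let $P_0$ be a probability measure. Suppose that, for almost every $y$, $\Phi(\cdot,y)$ is holomorphic on a complex neighbourhood $V$ of $x_0\in\R^k$ and real at real points, with $\sup_V|\Phi|\le B\in L^{16}(P_0)$. Suppose that $\|\Phi(x)\|_2$ does not vanish identically near $x_0$ in $\R^k$. Then a real neighbourhood of $x_0$ is covered by finitely many sets $\pi(Q)\subset V$, with $\pi$ analytic near $Q$, such that
\[
\Phi(\pi(w),y)=w^\beta G(w,y)\qquad\text{for all }w\in Q\text{ and almost every }y .
\]
Here $\beta$ is a multi-index, $G(\cdot,y)$ is analytic, $|G|+|\partial_wG|\le CB$ on $Q$, and $\inf_Q\|G(w)\|_2>0$. In particular $\|\Phi(x)\|_{16}\le C\|\Phi(x)\|_2$ for real $x$ near $x_0$.
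\end{lemma}

\begin{proof}
The function $D(x)=\E_0\Phi(x)^2$ is analytic by dominated convergence. Apply (R) to it. By properness, finitely many small coordinate cubes cover the preimage of a compact neighbourhood of $x_0$. After rescaling, each gives a map $\pi$ that extends holomorphically to the polydisc of radius $2$ with values in $V$. Since $D\ge0$, the monomial has even exponents, and $D(\pi(w))=w^{2\beta}d(w)$ with $d>0$ on $Q$.

Expand $\Phi(\pi(w),y)=\sum_\gamma c_\gamma(y)w^\gamma$. Cauchy's estimates give $|c_\gamma|\le2^{-|\gamma|}B$, so the series also converges in $L^2(P_0)$. Its norm is $O(|w_j|^{\beta_j})$ on $Q$ for each $j$. Hence $c_\gamma=0$ almost surely whenever $\gamma_j<\beta_j$ for some $j$. The function $G=\sum_\gamma c_{\gamma+\beta}w^\gamma$ satisfies the stated bounds, and $\|G(w)\|_2^2=d(w)$ by continuity.
\end{proof}

We first apply this to differences of densities. Let $(\te_0,\tau_0)\in\Theta^2$ satisfy $h(\te_0,\tau_0)=0$, and let $g_0$ and $P_0$ be the common density and law. By (A), the lemma applies to $\Phi(\te,\tau)=(g_\tau-g_\te)/g_0$, unless $h$ vanishes identically near this pair. The set of such pairs is compact and $h$ is continuous. So there are $\delta>0$ and finitely many charts such that every $(\te,\tau)\in\Theta^2$ with $0<h(\te,\tau)\le\delta$ equals $(\pi_1(w),\pi_2(w))$ for some chart and some $w\in Q$. In each chart,
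\begin{equation}\label{eq:nf}
g_{\pi_2(w)}-g_{\pi_1(w)}=w^\beta G(w)\,g_0 .
\end{equation}
By (A) and Cauchy's estimates, one function $B\ge1$ in $L^{16}(P_0)$ bounds, on $Q$ and for $i=1,2$,
\begin{equation}\label{eq:env}
|G|,\qquad|\partial_wG|,\qquad g_{\pi_i}/g_0,\qquad g_0/g_{\pi_i},\qquad|\partial_wg_{\pi_i}|/g_0 .
\end{equation}
Put $\varpi=g_0/(\sqrt{g_{\pi_1}}+\sqrt{g_{\pi_2}})^2$, so that $1/(4B)\le\varpi\le B$ and $h^2=w^{2\beta}\E_0[G^2\varpi]$. The Cauchy--Schwarz inequality gives
\[
\frac{(\E_0G^2)^2}{4\,\E_0B^3}\le\E_0[G^2\varpi]\le\E_0B^3 .
\]
Therefore
\begin{equation}\label{eq:hw}
C^{-1}|w^\beta|\le h(\pi_1(w),\pi_2(w))\le C|w^\beta|\qquad\text{on }Q .
\end{equation}

\subsection{Proof of Lemma \ref{lem:mom}}

(i) There is nothing to prove if $h(\te,\tau)=0$. Otherwise \eqref{eq:nf} gives
\[
\|g_\tau/g_\te-1\|_{8,\te}^8=w^{8\beta}\,\E_0\big[G^8(g_0/g_\te)^7\big]\le w^{8\beta}\,\E_0B^{15},
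\]
and we conclude by \eqref{eq:hw}.

(ii) Write $F=v^\top s_\te+c(g_\tau/g_\te-1)$, where we may assume $|v|^2+c^2=1$. Then $F=\Phi\,g_0/g_\te$ with
\[
\Phi(\te,\tau,v,c)=\big(v^\top\partial_\te g_\te+c(g_\tau-g_\te)\big)/g_0 .
\]
Apply Lemma \ref{lem:nf} to this $\Phi$ at each point of the compact set where $\te,\tau\in\Theta$, $h(\te,\tau)=0$ and $|v|^2+c^2=1$. After reducing $\delta$, finitely many charts cover all quadruples with $h(\te,\tau)\le\delta$ and $F\ne0$. These charts again have envelopes as in \eqref{eq:env}. With norms of $\Phi$ taken under $P_0$, the Cauchy--Schwarz inequality gives
\[
\|F\|_{8,\te}^8\le\|\Phi\|_{16}^8\,(\E_0B^{14})^{1/2},\qquad
\|\Phi\|_2^2\le\|F\|_{2,\te}\,(\E_0[\Phi^2B])^{1/2}\le C\|F\|_{2,\te}\|\Phi\|_{16}.
\]
Since $\|\Phi\|_{16}\le C\|\Phi\|_2$, we obtain
\begin{equation}\label{eq:FPhi}
\|F\|_{8,\te}\le C\|\Phi\|_2\le C'\|F\|_{2,\te}.
\end{equation}
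This proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:mle}}

(i) We use the following consequence of \cite[Theorem 7.4]{vdg}. Suppose that, for all $0<\epsilon\le\rho$, the class $\{\sqrt{g_\te}:\te\in\Theta,\ h(\te,\tau)\le\rho\}$ is covered by $(C_1\rho/\epsilon)^k$ brackets of size $\epsilon$ in $L^2(\mu)$. Then
\[
P\big(h(\tilde\tau,\tau)>t\big)\le C\exp(-mt^2/C)\qquad\text{for }t\ge C/\sqrt m,
\]
with $C$ depending only on $C_1$ and $k$. The cited theorem is stated for the averages $(g_\te+g_\tau)/2$, which changes only the constants. It thus suffices to check the covering bound uniformly in $\tau$.

Let $\rho\le\delta$. By \eqref{eq:nf} and \eqref{eq:hw}, each member of the class equals $\sqrt{g_\tau}$ or has the form $\sqrt{g_\tau}-t\,\Gamma(w)$ in one of the charts, where
\[
|t|\le C\rho,\qquad w\in Q,\qquad \Gamma=G\,g_0/(\sqrt{g_{\pi_1}}+\sqrt{g_{\pi_2}}).
\]
By \eqref{eq:env}, $|\Gamma|+|\partial_w\Gamma|\le CB^4\sqrt{g_0}$, which belongs to $L^2(\mu)$. Grids of mesh $\epsilon/C$ in $t$ and $\epsilon/(C\rho)$ in $w$ give at most $(C_1\rho/\epsilon)^{2p+1}$ brackets.

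Let now $\rho>\delta$. By (A), $\te\mapsto\sqrt{g_\te}(y)$ is locally Lipschitz, with a Lipschitz constant in $L^2(\mu)$. So $C(1+1/\epsilon)^p\le(C_1\rho/\epsilon)^p$ brackets cover the whole model.

(ii) Use the charts from the proof of Lemma \ref{lem:mom}(ii), with $c=0$. By \eqref{eq:FPhi} and $\inf_Q\|G\|_2>0$, each nonzero function $v^\top s_\te$ in the supremum has the form $t\,G(w)\,g_0/g_{\pi_1(w)}$, with $|t|\le C$ and $w\in Q$. Only charts in which $\pi_2$ takes the value $\tau$ are needed, and in these $g_\tau\le Bg_0$.

These functions are bounded by $CB^4$ and are Lipschitz in $(t,w)$ with constant $CB^4$. Moreover $\E_\tau B^8\le\E_0B^9$. Their bracketing integral in $L^2(P_\tau)$ is therefore bounded uniformly in $\tau$. The expected supremum of $\sqrt m\,|\mathbb P_m-P_\tau|$ is at most a constant times this integral \cite[Example 19.7 and Corollary 19.35]{vdv}.\qed

\subsection{Proof of Lemma \ref{lem:chord}}

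Fix a chart \eqref{eq:nf} and write $M(w)=w^\beta$. We look for short directions that keep the true parameter fixed and change $M$ at relative rate one. For $w\in Q$, $\te^*\in\R^p$ and $r\in(0,1]$, set
\begin{align*}
\nu(w)&=\min\Big(1,\ \inf\big\{|v|:\ d\pi_2(w)v=0,\ dM(w)v=M(w)\big\}\Big),\\
\bar\nu(\te^*,r)&=\sup\big\{\nu(w):\ w\in Q,\ \pi_2(w)=\te^*,\ |M(w)|=r\big\},
\end{align*}
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Both functions are definable.

\emph{Step 1: a uniform integral bound.} By (O)(a) there is a definable map $\gamma(\te^*,r)\in Q$ such that, wherever $\bar\nu>0$,
\[
\pi_2(\gamma)=\te^*,\qquad|M(\gamma)|=r,\qquad\nu(\gamma)\ge\bar\nu/2 .
\]
Put $\gamma=0$ elsewhere. By (O)(b) there is $N_0$ such that, for each $\te^*$, at most $N_0$ points $r_k\in(0,1]$, including $1$, cut $(0,1]$ into open intervals on which $\bar\nu(\te^*,\cdot)$ and all coordinates of $\gamma(\te^*,\cdot)$ are $C^1$, and constant or strictly monotone.

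On each interval, $\bar\nu$ is either identically zero or everywhere positive. In the second case $\pi_2(\gamma)$ is constant and $M(\gamma)=\pm r$ with a fixed sign. The vector $v=r\,\partial_r\gamma$ then satisfies both constraints in the definition of $\nu(\gamma)$, so that $\bar\nu\le2r|\partial_r\gamma|$. Each of the $2p$ coordinates of $\gamma$ has variation at most $2$ on each interval. Therefore, for every $\te^*$,
\begin{equation}\label{eq:dini}
\int_0^1\bar\nu(\te^*,r)\,\frac{dr}r\le8pN_0 .
\end{equation}

\emph{Step 2: polynomial decay away from the scales $r_k$.} For $\epsilon\in(0,1]$, let
\[
R(\epsilon)=\sup\big\{r'/r:\ 0<r\le r'\le1,\ \text{and }\bar\nu(\te^*,\cdot)\ge\epsilon\text{ on }(r,r')\text{ for some }\te^*\big\}.
\]
This function is definable and nonincreasing, and it is finite by \eqref{eq:dini}. By (O)(c), $R(\epsilon)\le C\epsilon^{-1/a'}$ on $(0,1]$ for some $a'\in(0,1]$.

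Let $r$ lie in one of the open intervals, with $\epsilon=\bar\nu(\te^*,r)>0$. By monotonicity, $\bar\nu\ge\epsilon$ between $r$ and one end of the interval. That end is not $0$, because $R(\epsilon)$ is finite. It is thus some $r_k$, and $\max(r/r_k,r_k/r)\le C\epsilon^{-1/a'}$. This gives
\[
\bar\nu(\te^*,r)\le C\sum_k\min(r/r_k,\ r_k/r)^{a'},
\]
which also holds at the points $r_k$ since $\bar\nu\le1$. Now collect the points $r_k$ of all charts, repeating some so that their number $N$ is fixed, and take the smallest exponent. Then $\bar\nu(\te^*,\cdot)\le C\omega$ in every chart.

\emph{Step 3: construction of $u$.} Let $0<r=h(\te,\te^*)\le\delta$, and write $(\te,\te^*)=(\pi_1(w),\pi_2(w))$. Step 2, \eqref{eq:hw} and \eqref{eq:slow} give $\nu(w)\le C\omega(r)$. If $\nu(w)=1$, then $u=0$ is suitable by Lemma \ref{lem:mom}(i).

Otherwise the infimum defining $\nu(w)$ is attained at some $v$. Put $u=-d\pi_1(w)v$, so that $|u|\le C\nu(w)\le C\omega(r)$. Differentiating \eqref{eq:nf} in the direction $v$ gives
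\[
u^\top\partial_\te g_\te=M(w)G(w)g_0+M(w)\,(v^\top\partial_wG)\,g_0=g_{\te^*}-g_\te+M(w)\,(v^\top\partial_wG)\,g_0 .
\]
Dividing by $g_\te$ and using \eqref{eq:env} and \eqref{eq:hw}, we obtain
\[
\|g_{\te^*}/g_\te-1-u^\top s_\te\|_{2,\te}\le|M(w)|\,|v|\,(\E_0B^3)^{1/2}\le C\,r\,\omega(r).
\]
This completes the proof.\qed

\end{document}
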